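\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{proposition}{Proposition}
\newtheorem{example}[proposition]{Example}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\II}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Shock model copulas in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ko\v{s}ir, Lazi\'{c}, and Omladi\v{c} recently represented bivariate shock model copulas by means of two idiosyncratic shocks and a comonotonic or countermonotonic pair of systemic shocks. We treat any number of components and let each pair of systemic shocks be of either type. We classify such vectors of shocks by trees and give an explicit necessary and sufficient condition for the corresponding formula to define a copula. Whenever it does, a shock model exists for all margins, provided that shocks may be infinite. This implication holds for every piecewise affine dependence of the systemic shocks. For continuous margins and no independent component we determine to what extent the shocks are unique and when they can be chosen real-valued. For bivariate reflected maxmin copulas we answer the last question for arbitrary margins, which corrects the bivariate theorem.
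\end{abstract}

\maketitle

\section{Introduction}

By Sklar's theorem \cite{Skla}, a multivariate model may be specified by choosing its margins and its copula separately. A family of copulas is much easier to interpret and to simulate if all its members come from one random mechanism, whatever the margins are.

Shocks provide such a mechanism in reliability and in credit risk. Each component of a system is exposed to an idiosyncratic shock and to a systemic one, and we observe the earlier or the later of the two. The exponential case is due to Marshall and Olkin \cite{MaOl} and the general one to Marshall \cite{Mars}. Maxmin copulas \cite{OmRu} and reflected maxmin (RMM) copulas \cite{KoOm} followed. Their multivariate versions \cite{DoKoOmSk,DuOmOrRu,KoKoMoOm} are driven by a single systemic variable. For models with an independent common shock for each set of components, analytic characterizations are given in \cite{MaScSc,ScSl}.

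Genest, Mesfioui, and Schulz \cite{GeMeSc} replaced the common shock by a comonotonic pair; exponential models with negative dependence appear in \cite{BeKtMe,MoAmJaDo}. Ko\v{s}ir, Lazi\'{c}, and Omladi\v{c} \cite{KLO} developed this idea for general shocks in dimension two. Their main results say that comonotonic and countermonotonic pairs of shocks lead to Marshall, RMM, and survival RMM (SMM) copulas, and conversely that these copulas have such shock models under some assumptions on the margins \cite[Theorems 4, 6, and 12]{KLO}.

Our first goal is to extend this correspondence to any dimension, with each pair of systemic shocks prescribed to be comonotonic or countermonotonic. The new difficulty is that the prescriptions may be incompatible. When all pairs are countermonotonic, the compatible margins were found by Dall'Aglio \cite{Dall}, cf.\ also \cite{LaLiWa}. Theorem \ref{thm:tree} solves this problem for all prescriptions and all margins. Our main result, Theorem \ref{thm:main}, shows that idiosyncratic shocks cannot repair an incompatibility: the formula suggested by the model is a copula if and only if the shocks exist, and this happens if and only if one explicit condition holds. No assumption on the margins is needed if shocks may be infinite. The passage from given shocks to a copula is the product construction of Khoudraji \cite{Khou} and Liebscher \cite{Lieb}; the new parts are the opposite passage and the explicit condition.

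Our second goal is to describe all shock models of a given distribution, a question studied for one common shock by Kotlarski \cite{Kotl}. For continuous margins and no independent component we find the exact extent of uniqueness and decide when real-valued shocks suffice. They do not always suffice, even under the hypothesis of \cite[Theorem 6]{KLO}, whose proof asserts that they do. Theorem \ref{thm:rmm} replaces that hypothesis by a necessary and sufficient condition valid for arbitrary margins.

Section \ref{sec:prel} fixes the notation. Section \ref{sec:pattern} computes the distribution of the model and classifies the systemic shocks. Section \ref{sec:main} contains the main theorem, and Section \ref{sec:unique} treats uniqueness and real-valued shocks. In Section \ref{sec:min} we allow some of the maxima to be replaced by minima.

\section{Preliminaries on generators, patterns, and shock models}\label{sec:prel}

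Let $\II=[0,1]$, $d\geqslant2$, and $[d]=\{1,\dots,d\}$. The \emph{volume} $V_K(B)$ of a box $B$ with respect to a function $K$ is the usual alternating sum of the values of $K$ at the vertices of $B$. A \emph{mixed difference of order $k$} is such a volume taken in $k$ of the variables, the others being fixed. A \emph{semicopula} is a function $Q:\II^d\to\II$ that is nondecreasing in each variable and satisfies $Q(v)=v_i$ whenever $v_j=1$ for all $j\neq i$. It is then grounded, i.e., it vanishes if some $v_i=0$. A \emph{copula} is a semicopula whose mixed differences are all nonnegative. We write $M(u,v)=\min\{u,v\}$ and $W(u,v)=\max\{0,u+v-1\}$, and refer to \cite{Nels} for the general theory. A function on a box is \emph{piecewise affine} if it is continuous and there are finitely many hyperplanes that cut the box into cells on each of which it is affine.

A \emph{generator} is a pair $(\varphi,\gamma)$ of continuous nondecreasing functions $\II\to\II$ with
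\[
  \varphi(u)\gamma(u)=u .
\]
It is determined by $\varphi$. Marshall's generating functions are the nondecreasing functions $\varphi$ with $\varphi(0)=0$ and $\varphi(1)=1$ for which $\varphi(u)/u$ is nonincreasing on $(0,1]$. They are continuous on $(0,1]$, so they are exactly our functions $\varphi$ once the value at $0$ is replaced by $\varphi(0+)$. Given generators $(\varphi_i,\gamma_i)$, $i\in[d]$, we put
\[
  \tau_i=1-\gamma_i(0),\qquad a_i(u)=\frac{\varphi_i(u)}{u}-1=\frac1{\gamma_i(u)}-1\quad(0<u\leqslant1).
\]
The function $a_i$ is continuous and nonincreasing, and $a_i(1)=0$. It vanishes identically if $\tau_i=0$, and takes all sufficiently small positive values if $\tau_i>0$. For a semicopula $Q$ define
\begin{equation}\label{eq:C}
  C_{Q,\varphi}(u)=Q\bigl(\gamma_1(u_1),\dots,\gamma_d(u_d)\bigr)\prod_{i=1}^d\varphi_i(u_i).
\end{equation}
For $d=2$ and $Q=M$ this is the general Marshall copula $\min\{u\varphi_2(v),v\varphi_1(u)\}$. For $Q=W$ it is the general RMM copula $\max\{0,uv-f(u)g(v)\}$, where $f(u)=\varphi_1(u)-u$ and $g(v)=\varphi_2(v)-v$.

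Relations between events are understood up to null sets. An \emph{upper event} of a random variable $Z$ is an event $\{Z>x\}$ or $\{Z\geqslant x\}$. Two variables are \emph{comonotonic} if $M$ is a copula of theirs; equivalently, every upper event of one and every upper event of the other are nested. They are \emph{countermonotonic} if $W$ is a copula of theirs; equivalently, any two such events are disjoint or cover the whole space.

Let $\Gamma$ be a simple graph on $[d]$. A random vector $Z$ has \emph{pattern} $\Gamma$ if $Z_i$ and $Z_j$ are countermonotonic for every edge $ij$ and comonotonic for every other pair. Changing the signs of the $Z_i$, $i\in J$, turns $\Gamma$ into the \emph{switched} graph $\Gamma^J$, in which edges and non-edges between $J$ and its complement are interchanged. We define
\[
  W_\Gamma(v)=\max\Bigl\{0,\ 1-\max_{K}\sum_{i\in K}(1-v_i)\Bigr\},
\]
where $K$ runs over the cliques of $\Gamma$, the empty set and the singletons included. This is a piecewise affine semicopula, and in general it is not a copula. We write $C_{\Gamma,\varphi}$ for \eqref{eq:C} with $Q=W_\Gamma$. For $u,v>0$ its bivariate margins are
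\begin{equation}\label{eq:biv}
  C_{ij}(u,v)=\begin{cases}
    uv\bigl(1-\min\{1,a_i(u)a_j(v)\}\bigr), & \mbox{if $ij$ is an edge},\\
    uv\bigl(1+\min\{a_i(u),a_j(v)\}\bigr), & \mbox{otherwise}.
  \end{cases}
\end{equation}

A \emph{$\Gamma$-model} is a real random vector $U$ of the form
\[
  U_i=\max\{X_i,Z_i\},\quad i\in[d],
\]
where $X_1,\dots,X_d$ and the vector $Z$ are independent, and $Z$ has pattern $\Gamma$. The shocks take values in $[-\infty,\infty)$, and the value $-\infty$ means that the shock is absent. The model is \emph{finite} if all shocks are real-valued. We denote the distribution functions of $X_i,Z_i,U_i$, and $U$ by $A_i,G_i,F_i$, and $H$, so that $F_i=A_iG_i$. We abbreviate $(F_1(x_1),\dots,F_d(x_d))$ to $F(x)$, and similarly for $G(x)$ and $\gamma(u)$.

\section{Shock models with a prescribed pattern}\label{sec:pattern}

We begin by computing the distribution of the model.

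\begin{lemma}\label{le:law}
A vector $Z$ with margins $G_i$ has pattern $\Gamma$ if and only if its distribution function is $W_\Gamma(G(x))$.
\end{lemma}

\begin{proof}
The ``if'' part follows by taking bivariate margins. Suppose that $Z$ has pattern $\Gamma$, and put $B_i=\{Z_i>x_i\}$ and $t_i=\PP(B_i)$. If $t_i+t_j\geqslant1$ for some edge $ij$, then $\PP(B_i\cup B_j)=1$ and both functions vanish at $x$. Otherwise $B_i$ and $B_j$ are disjoint for every edge, so $\PP(\bigcup_iB_i)\geqslant\sum_{i\in K}t_i$ for every clique $K$. A minimal subfamily of the $B_i$ with the same union contains no nested pair. Its indices therefore form a clique, and for this clique equality holds.
\end{proof}

\begin{proposition}\label{pr:forward}
For every $\Gamma$-model there are generators such that
\[
  H(x)=C_{\Gamma,\varphi}(F(x)),
\]
and such that $A_i=\varphi_i\circ F_i$ and $G_i=\gamma_i\circ F_i$ wherever $F_i>0$. If all $F_i$ are continuous, then $C_{\Gamma,\varphi}$ is the copula of $U$.
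\end{proposition}

\begin{proof}
Where $F_i>0$ we have $\log F_i=\log A_i+\log G_i$, and both summands are nondecreasing and nonpositive. Hence the assignments $\log F_i(x)\mapsto\log A_i(x)$ and $0\mapsto0$ define a nondecreasing $1$-Lipschitz function. Extend it to such a function $\lambda_i$ on $(-\infty,0]$: by continuity to the closure of its domain, linearly across the gaps, and by a constant to the left. Then $\varphi_i(u)=\exp\lambda_i(\log u)$ and $\gamma_i(u)=u/\varphi_i(u)$, extended continuously to $0$, form a generator with the stated relation to $A_i$ and $G_i$.

By Lemma \ref{le:law}, $H(x)=W_\Gamma(G(x))\prod_iA_i(x_i)$. This equals $C_{\Gamma,\varphi}(F(x))$ if all $F_i(x_i)>0$, and otherwise both sides vanish. For continuous margins $C_{\Gamma,\varphi}$ agrees with the copula of $U$ on $(0,1)^d$, hence everywhere by continuity.
\end{proof}

It remains to find which patterns and margins are possible for $Z$. A \emph{marked tree} is a finite tree $T$ without vertices of degree two, together with an oriented edge, the \emph{arrow} $i$, for each $i\in[d]$. Every edge must carry at least one arrow. Any two edges lie on a common path, and we say that two arrows \emph{agree} if they have the same direction along it. Let $\Gamma(T)$ be the graph on $[d]$ whose edges are the pairs of arrows that disagree. We regard $T$ as a union of unit segments and denote by $\pi_i:T\to\II$ the nearest point projection onto the arrow $i$, whose tail is identified with $0$ and whose head with $1$.

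For $Z_i$ with distribution function $G_i$ let
\[
  p_i^-=\PP[Z_i>\essinf Z_i],\qquad p_i^+=\PP[Z_i<\esssup Z_i].
\]
Give the tail of the arrow $i$ the weight $p_i^-$ and its head the weight $p_i^+$. For an endpoint $v$ of an edge $e$, let $w(v,e)$ be the largest weight placed at $v$ by the arrows on $e$. A constant is both comonotonic and countermonotonic with every variable, so it is enough to consider nondegenerate margins.

\begin{theorem}\label{thm:tree}
Let $G_1,\dots,G_d$ be nondegenerate. A vector with these margins and pattern $\Gamma$ exists if and only if $\Gamma=\Gamma(T)$ for a marked tree $T$ such that
\begin{equation}\label{eq:vertex}
  \sum_{e\ni v}w(v,e)\leqslant1\quad\mbox{for every vertex $v$}.
\end{equation}
The vector is then distributed as $(q_1(\pi_1(\eta)),\dots,q_d(\pi_d(\eta)))$, where $\eta$ is a random point of $T$ and the functions $q_i$ are nondecreasing.
\end{theorem}

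We use Buneman's theorem \cite{Bune}, see also \cite[Theorem 3.1.4]{SeSt}. A \emph{split} of a finite set $\mathcal A$ is a partition into two nonempty sets, and two splits are \emph{compatible} if one of the four intersections of their parts is empty. The theorem states that for every set of pairwise compatible splits there are a finite tree and a map from $\mathcal A$ to its vertices such that deleting a single edge defines a bijection from the edges onto the given splits.

\begin{proof}
Suppose that $Z$ exists. Choose events $B_i=\{Z_i>c_i\}$ with $0<\PP(B_i)<1$, and let $\mathcal A$ be the set of non-null atoms of the algebra they generate. The splits $\{B_i,B_i^c\}$ of $\mathcal A$ are pairwise compatible. In the tree given by Buneman's theorem place the arrow $i$ on the edge of $\{B_i,B_i^c\}$, pointing towards $B_i$.

If the arrows $i$ and $j$ agree, then $B_i$ and $B_j$ are nested. Their indicators have positive covariance, so $ij$ is not an edge of $\Gamma$. If the arrows disagree, the two events are disjoint or cover the space. The covariance is then negative, so $ij$ is an edge. Now suppress the vertices of degree two, keeping the directions of the arrows on the merged edges. We obtain a marked tree $T$ with $\Gamma(T)=\Gamma$.

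Condition \eqref{eq:vertex} is trivial at a leaf. Let $v$ lie on the edges $e_1,\dots,e_k$, where $k\geqslant3$. On $e_l$ choose an arrow $i$ that attains $w(v,e_l)$. Put $(Y_l,D_l)=(Z_i,B_i)$ if it points away from $v$, and $(Y_l,D_l)=(-Z_i,B_i^c)$ otherwise. The $Y_l$ are pairwise countermonotonic, and $w(v,e_l)=\PP[Y_l>\essinf Y_l]$. Each $D_l$ is an upper event of $Y_l$. These events are disjoint, because their atoms lie in different branches at $v$.

Let $D_1'$ be any upper event of $Y_1$ with probability in $(0,1)$. If $D_1'$ met $D_2$, these two events would cover the space, and so $D_3\subseteq D_1'$. Then $D_3$ and $D_1'$ would neither be disjoint nor cover the space, which is impossible. By symmetry, $D_1'$ is disjoint from all of $D_2,\dots,D_k$. Replacing the events one at a time, we get $\sum_l\PP[Y_l>y_l]\leqslant1$ whenever all summands lie in $(0,1)$. Letting $y_l\downarrow\essinf Y_l$ gives \eqref{eq:vertex}.

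Conversely, assume \eqref{eq:vertex}. Put the mass $1-\sum_{e\ni v}w(v,e)$ at each vertex $v$, and spread the mass $w(v,e)+w(v',e)-1$ uniformly over each open edge $e=vv'$. The latter mass is nonnegative, since $p_i^-+p_i^+\geqslant1$ for a nondegenerate $G_i$. A tree has one vertex more than it has edges, so the total mass is $1$. The same count shows that after an open edge $e$ is removed, the component containing its endpoint $v$ has mass $1-w(v,e)$.

Let $\eta$ have this distribution, and let $\Lambda_i$ be the distribution function of $\pi_i(\eta)$. The variable $\pi_i(\eta)$ can have atoms only at $0$ and $1$, of masses at most $1-p_i^-$ and $1-p_i^+$. These bounds are the masses that $G_i$ has at the lower and the upper end of its support. Let $q_i(0)$ and $q_i(1)$ be these ends, and let $q_i(t)=G_i^{-1}(\Lambda_i(t))$ for $0<t<1$, where $G_i^{-1}$ is the quantile function. Then $q_i$ is nondecreasing and $q_i\circ\Lambda_i^{-1}=G_i^{-1}$ almost everywhere, so $q_i(\pi_i(\eta))$ has distribution $G_i$.

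If the arrows $i$ and $j$ lie on different edges and point away from each other, then $\pi_i\pi_j=0$, so $\pi_i(\eta)$ and $\pi_j(\eta)$ are countermonotonic. If the arrows coincide, then $\pi_i=\pi_j$. The other cases follow from these two, because reversing an arrow replaces $\pi_i$ by $1-\pi_i$. Thus $(\pi_i(\eta))_i$ has pattern $\Gamma(T)$, and so does $(q_i(\pi_i(\eta)))_i$. By Lemma \ref{le:law}, the pattern and the margins determine the distribution.
\end{proof}

Stars with one arrow on each edge, all pointing outwards or all pointing inwards, give Dall'Aglio's conditions $\sum_ip_i^-\leqslant1$ and $\sum_ip_i^+\leqslant1$.

\begin{remark}\rm
Every $\Gamma(T)$ is the pattern of a vector with nonconstant components, as one sees by taking $\eta$ uniform on $T$. Subdivide $T$ so that each edge carries one arrow. A triple then spans an odd number of edges of $\Gamma(T)$ exactly when its arrows do not lie on a path. Such systems of triples are the two-graphs of trees, which Cameron \cite{Came} characterized by the absence of the pentagon and the hexagon. The odd triples determine a graph up to switching, and switching amounts to reversing arrows. Hence a graph is the pattern of a vector with nonconstant components if and only if none of its induced subgraphs can be switched to a cycle of length five or six.
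\end{remark}

\section{Shock model for multivariate Marshall and RMM copulas}\label{sec:main}

We turn to the converse of Proposition \ref{pr:forward}. Multiplication by increasing functions of the individual variables may well turn negative volumes into positive ones. The next lemma shows that for a piecewise affine function it cannot remove all of them.

\begin{lemma}\label{le:rigid}
Let $R=R_1\times\dots\times R_k$ be an open box, where $k\geqslant2$. Let $Q$ be piecewise affine on $R$, let $\alpha_i:R_i\to(0,\infty)$ be monotone, and put $\alpha(v)=\prod_i\alpha_i(v_i)$. If $V_{\alpha Q}(B)\geqslant0$ for all compact boxes $B\subset R$, then $V_Q(B)\geqslant0$ for all such boxes.
\end{lemma}

\begin{proof}
Write the hyperplanes of $Q$ as the zero sets of affine functions. The signs of these functions ($+$, $-$, or $0$) partition $R$ into finitely many convex sets, which we call faces. Each face is open in its affine hull. Suppose that $p$ and $p'$ lie in the same face, that $h$ is small, and that $0<\varepsilon\leqslant1$. Then $p+h$ and $p'+\varepsilon h$ have the same signs, and all four points lie in the closure of one cell. Hence there is $\delta=\delta(p,p')>0$ such that
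\begin{equation}\label{eq:cone}
  Q(p'+\varepsilon h)-Q(p')=\varepsilon\bigl(Q(p+h)-Q(p)\bigr)\quad\mbox{for }|h|<\delta,\ 0<\varepsilon\leqslant1.
\end{equation}

Let $E_i$ be the finite set of values taken by the $i$th coordinate on those faces on which it is constant. Suppose that some box has negative $Q$-volume. Cut it along the hyperplanes $v_i=c$, $c\in E_i$, choose a piece of negative volume, and shrink that piece slightly. Since $Q$ is continuous, we get a compact box of negative volume whose $i$th side misses $E_i$ for every $i$. Repeated bisection gives nested boxes of negative volume that shrink to a point $p$ with $p_i\notin E_i$ for all $i$.

No coordinate is constant on the face of $p$. The preimage of a null set under any coordinate is therefore null for the Lebesgue measure of that face. Monotone functions are differentiable almost everywhere, so the face contains a point $p'$ such that every $\alpha_i$ is differentiable at $p_i'$. Choose one of the nested boxes, say $p+B$, with $|h|<\delta(p,p')$ on $B$. By \eqref{eq:cone}, for each vertex $h$ of $B$ and $\varepsilon\downarrow0$,
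\[
\begin{split}
  (\alpha Q)(p'+\varepsilon h)={}&(\alpha Q)(p')+\varepsilon\,Q(p')\,\nabla\alpha(p')\cdot h\\
  &+\varepsilon\,\alpha(p')\bigl(Q(p+h)-Q(p)\bigr)+o(\varepsilon).
\end{split}
\]
Affine functions of $h$ have zero volume, because $k\geqslant2$. Therefore
\[
  V_{\alpha Q}(p'+\varepsilon B)=\varepsilon\,\alpha(p')\,V_Q(p+B)+o(\varepsilon).
\]
This is negative for small $\varepsilon$, a contradiction.
\end{proof}

Recall that a graph is \emph{complete multipartite} if its vertices can be partitioned into parts so that two vertices are adjacent exactly when they lie in different parts. A graph without edges is of this kind.

\begin{theorem}\label{thm:main}
Let $Q$ be a piecewise affine semicopula and let $(\varphi_i,\gamma_i)$, $i\in[d]$, be generators. The following statements are equivalent.
\begin{enumerate}[(a)]
  \item The function $C_{Q,\varphi}$ is a copula.
  \item The function $Q(\gamma(u))$, $u\in\II^d$, is the distribution function of a random vector with values in $\II^d$.
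  \item For all distribution functions $F_1,\dots,F_d$ on $\RR$ there are independent $X_1,\dots,X_d$ and $Z=(Z_1,\dots,Z_d)$, with $X_i,Z_i\in[-\infty,\infty)$, such that $Z$ has distribution function $Q(G(x))$, where the $G_i$ are its margins, and $C_{Q,\varphi}(F(x))$ is the distribution function of
  \[
    \bigl(\max\{X_1,Z_1\},\dots,\max\{X_d,Z_d\}\bigr).
  \]
\end{enumerate}
If $Q=W_\Gamma$, then the vector in (c) is a $\Gamma$-model, and (a)--(c) are equivalent to the following condition.
\begin{enumerate}[(a)]
\setcounter{enumi}{3}
  \item The graph induced by $\Gamma$ on $\{i:\tau_i>0\}$ is complete multipartite, and its parts $P_1,\dots,P_m$ satisfy
  \[
    m\leqslant2\qquad\mbox{or}\qquad\sum_{l=1}^m\max_{i\in P_l}\tau_i\leqslant1 .
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(a)}$\Rightarrow$\emph{(b)}. The function $K(u)=Q(\gamma(u))$ is continuous, nonnegative, and nondecreasing, and $K(1,\dots,1)=1$. We show that its mixed differences in any set $S$ of at least two variables are nonnegative. By continuity we may assume that the fixed variables $u_j$, $j\notin S$, are positive. If $\tau_i=0$ for some $i\in S$, the differences vanish. Otherwise put, for $i\in S$,
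\[
  R_i=(\gamma_i(0),1),\quad r_i(v)=\min\{u:\gamma_i(u)=v\},\quad\alpha_i=\varphi_i\circ r_i .
\]
The functions $r_i$ and $\alpha_i$ are positive and nondecreasing on $R_i$. Substituting $u_i=r_i(v_i)$, $i\in S$, into the copula $C_{Q,\varphi}$ gives a function with nonnegative volumes. It is a positive multiple of
\[
  Q\bigl((v_i)_{i\in S},(\gamma_j(u_j))_{j\notin S}\bigr)\prod_{i\in S}\alpha_i(v_i).
\]
By Lemma \ref{le:rigid} the first factor has nonnegative volumes in $\prod_{i\in S}R_i$, and by continuity also in the closure of this box. This proves the claim.

Extend $K$ to $\RR^d$ by replacing coordinates larger than $1$ with $1$, and by the value $0$ where some coordinate is negative. The extension is right-continuous. Each of its volumes is zero, a value of $K$, or a mixed difference of $K$. So it is the distribution function required in \emph{(b)}.

\emph{(b)}$\Rightarrow$\emph{(c)}. Take independent $\xi_1,\dots,\xi_d$ in $\II$ and $\zeta$ in $\II^d$, with distribution functions $\varphi_1,\dots,\varphi_d$ and $Q(\gamma(u))$. The variables $\xi_i$ and $\zeta_i$ may have atoms at $0$, but nowhere else. Let $\ell_i=\inf\{x:F_i(x)>0\}$, put $q_i(0)=\ell_i$ and $q_i(t)=F_i^{-1}(t)$ for $0<t<1$, and define $X_i=q_i(\xi_i)$ and $Z_i=q_i(\zeta_i)$. For real $x\geqslant\ell_i$ we have $q_i(t)\leqslant x$ if and only if $t\leqslant F_i(x)$. Hence
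\begin{equation}\label{eq:shocks}
  A_i(x)=\varphi_i(F_i(x)),\quad G_i(x)=\gamma_i(F_i(x))\quad\mbox{for }x\geqslant\ell_i,
\end{equation}
and both functions vanish for $x<\ell_i$. For the same reason, and because $Q$ is grounded, $Z$ has distribution function $Q(G(x))$. The vector of maxima thus has distribution function $Q(G(x))\prod_iA_i(x_i)=C_{Q,\varphi}(F(x))$.

\emph{(c)}$\Rightarrow$\emph{(a)}. Take uniform margins.

Now let $Q=W_\Gamma$. By Lemma \ref{le:law} the vector $Z$ in \emph{(c)} has pattern $\Gamma$, and \emph{(b)} says that there is a vector $\zeta$ with margins $\gamma_i$ and pattern $\Gamma$. Components with $\tau_i=0$ are constant and may be discarded. If fewer than two components remain, both \emph{(b)} and \emph{(d)} hold. Otherwise we apply Theorem \ref{thm:tree}. Since $0$ is the only possible atom of $\zeta_i$, we have
\[
  p_i^-=\tau_i>0,\qquad p_i^+=1 .
\]
By \eqref{eq:vertex}, no arrow can have its head at a vertex of degree at least three. Every edge carries an arrow, so no two such vertices are adjacent. Thus $T$ is a single edge, or a star with $m\geqslant3$ edges and all arrows pointing outwards. Single edges give exactly the complete multipartite graphs with at most two parts, and for them \eqref{eq:vertex} always holds. The stars give exactly those with $m\geqslant3$ parts, and \eqref{eq:vertex} at the center is the inequality in \emph{(d)}.
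\end{proof}

For $d=2$ condition \emph{(d)} always holds. So Proposition \ref{pr:forward} contains \cite[Proposition 1 and Theorem 5]{KLO}, and Theorem \ref{thm:main} gives the converses for all margins, with possibly infinite shocks. The multivariate Marshall and RMM copulas built from one systemic variable and independent idiosyncratic shocks correspond to $m\leqslant2$.

\begin{example}[EFGM margins]\label{ex:fgm}\rm
Let $\Gamma$ be complete and let $\varphi_i(u)=u+\theta_iu(1-u)$ with $0<\theta_i\leqslant1$. Then $a_i(u)=\theta_i(1-u)$ and $\tau_i=\theta_i/(1+\theta_i)$. By \eqref{eq:biv} all bivariate margins are Eyraud--Farlie--Gumbel--Morgenstern copulas with negative dependence,
\[
  C_{ij}(u,v)=uv-\theta_i\theta_j\,uv(1-u)(1-v).
\]
For $d\geqslant3$ the function $C_{\Gamma,\varphi}$ is a copula if and only if $\sum_i\theta_i/(1+\theta_i)\leqslant1$. For equal parameters this means $\theta\leqslant1/(d-1)$.
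\end{example}

\begin{example}[Power generators]\rm
Let $\gamma_i(u)=u^{\beta_i}$ with $0<\beta_i\leqslant1$, as for the classical Marshall--Olkin copulas. Then all $\tau_i=1$. However small the $\beta_i$ are, $C_{\Gamma,\varphi}$ is a copula if and only if $\Gamma$ has no edges or is complete bipartite.
\end{example}

\begin{remark}\rm
The implication \emph{(a)}$\Rightarrow$\emph{(b)} fails for general semicopulas. The function $Q_\theta(u,v)=uv\exp(-\theta\log u\log v)$ is a semicopula for all $\theta\geqslant0$, and it is a copula, of the Gumbel--Barnett family, exactly when $\theta\leqslant1$. For $\varphi_i(u)=\gamma_i(u)=\sqrt u$ we get $C_{Q_4,\varphi}=Q_1$.
\end{remark}

\section{Uniqueness and finiteness of the shocks}\label{sec:unique}

In the first two theorems of this section we assume that all $\tau_i>0$. By \eqref{eq:C} and \eqref{eq:biv} this means that no component is independent of the others. Let $s\in(0,\infty]$ be the second largest of $a_1(0+),\dots,a_d(0+)$, counted with multiplicity. Primes refer to a second graph and a second system of generators.

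\begin{theorem}\label{thm:unique}
Let $C_{\Gamma,\varphi}$ be a copula with all $\tau_i>0$. Then $C_{\Gamma',\varphi'}=C_{\Gamma,\varphi}$ if and only if $\Gamma'=\Gamma$ and one of the following holds.
\begin{enumerate}[(i)]
  \item $\Gamma$ has an edge, $d\geqslant3$, and $\varphi_i'=\varphi_i$ for all $i$.
  \item $\Gamma$ has an edge, $d=2$, and $a_1'=ca_1$, $a_2'=a_2/c$ for some $c>0$.
  \item $\Gamma$ has no edges, $\min\{a_i',s\}=\min\{a_i,s\}$ for all $i$, and at most one of the functions $a_i'$ takes values larger than $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that the two functions are equal. The sign of $C_{ij}(u,v)-uv$ in \eqref{eq:biv} shows that $\Gamma'=\Gamma$ and that all $\tau_i'>0$.

Let $ij$ be an edge, so that $\min\{1,a_i(u)a_j(v)\}=\min\{1,a_i'(u)a_j'(v)\}$. Given $u_0$ with $a_i(u_0)>0$, choose $v$ with $0<a_i(u_0)a_j(v)<1$. Then $a_i(u)a_j(v)=a_i'(u)a_j'(v)$ for all $u\geqslant u_0$. Letting $u_0\downarrow0$ we see that $a_i'=c_ia_i$ for a constant $c_i>0$. Likewise $a_j'=c_ja_j$, and $c_ic_j=1$. This gives \emph{(ii)} if $d=2$.

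If $d\geqslant3$, take a third index $k$. If $k$ is adjacent to both $i$ and $j$, then $c_ic_j=c_jc_k=c_kc_i=1$, so $c_i=c_j=1$. If $k$ is not adjacent to $i$, say, then
\[
  \min\{a_i(u),a_k(v)\}=\min\{c_ia_i(u),a_k'(v)\}.
\]
Fix $v$ with $a_k(v),a_k'(v)>0$ and take $a_i(u)$ positive and small. Again $c_i=1$, and so $c_j=1$. By Theorem \ref{thm:main} the graph is complete multipartite, so every vertex lies on an edge. This gives \emph{(i)}.

If $\Gamma$ has no edges, the copula determines the quantities
\[
  \sup_{i\neq j}\,\sup_{u,v}\min\{a_i(u),a_j(v)\}=s,\qquad
  \sup_{j\neq i}\,\sup_{v}\min\{a_i(u),a_j(v)\}=\min\{a_i(u),s\},
\]
and \emph{(iii)} follows.

The converse is clear in case \emph{(i)} and follows from \eqref{eq:biv} in case \emph{(ii)}. In case \emph{(iii)} we have, on $(0,1]^d$,
\[
  C_{\Gamma,\varphi}(u)=\frac{\prod_iu_i\bigl(1+a_i(u_i)\bigr)}{\max_i\bigl(1+a_i(u_i)\bigr)} .
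\]
Only the largest of the values $a_i(u_i)$ can exceed $s$, and it cancels. So the expression does not change when every $a_i$ is replaced by $\min\{a_i,s\}$. The same is true for the $a_i'$.
\end{proof}

In case \emph{(i)}, and for continuous margins, Proposition \ref{pr:forward} now shows that the distribution of $U$ determines $A_i$ and $G_i$ on the whole set $\{F_i>0\}$.

We next decide when infinite shocks can be avoided. Let $I$ be the set of indices $i$ such that $F_i(x)>0$ for all $x\in\RR$, that is, whose margins are unbounded below.

\begin{theorem}\label{thm:finite}
Let $C_{\Gamma,\varphi}$ be a copula with all $\tau_i>0$, and let $F_1,\dots,F_d$ be continuous. Then $C_{\Gamma,\varphi}(F(x))$ is the distribution function of a finite $\Gamma$-model if and only if one of the following holds.
\begin{enumerate}[(A)]
  \item $\varphi_i(0)=\gamma_i(0)=0$ for every $i\in I$.
  \item $\Gamma$ has no edges, $I$ consists of one index $i$, and $a_i(u_0)\geqslant s$ for some $u_0>0$.
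\end{enumerate}
Each of these conditions is sufficient for arbitrary margins as well.
\end{theorem}

\begin{proof}
Under \emph{(A)} the functions in \eqref{eq:shocks} tend to $0$ at $-\infty$ for $i\in I$, while for $i\notin I$ the shocks are at least $\ell_i>-\infty$. So the model is finite. Under \emph{(B)} put $\varphi_j'(u)=\min\{\varphi_j(u),(1+s)u\}$ for $j\neq i$. Keep the $i$th generator on $[u_0,1]$, and on $[0,u_0]$ replace it by
\[
  \varphi_i'(u)=\varphi_i(u_0)\sqrt{u/u_0},\qquad\gamma_i'(u)=\gamma_i(u_0)\sqrt{u/u_0}.
\]
The new generators satisfy \emph{(A)}, and they define the same copula by Theorem \ref{thm:unique}\emph{(iii)}. We have not used the continuity of the margins so far.

Conversely, a finite model with continuous margins yields, by Proposition \ref{pr:forward}, generators of the same copula with $\varphi_i'(0)=\gamma_i'(0)=0$ for $i\in I$. These equations say that $ua_i'(u)\to0$ and $a_i'(u)\to\infty$ as $u\downarrow0$. If $\Gamma$ has an edge or $s=\infty$, then $a_i'$ is a positive multiple of $a_i$ by Theorem \ref{thm:unique}, and \emph{(A)} follows. Otherwise every $a_i'$ with $i\in I$ takes values larger than $s$. By Theorem \ref{thm:unique}\emph{(iii)}, either $I$ is empty and \emph{(A)} holds, or \emph{(B)} holds.
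\end{proof}

The proof that \emph{(A)} is sufficient does not use $\tau_i>0$ either. For bivariate Marshall copulas, \emph{(A)} follows from assumptions (b) and (c) of \cite[Theorem 4]{KLO}. Assumption (a) of that theorem, which links the two margins, can therefore be dropped. For bivariate RMM copulas we can give the exact condition with no restriction at all.

\begin{theorem}\label{thm:rmm}
Let $H(x)=C_{W,\varphi}(F(x))$ for arbitrary generators and arbitrary margins $F_1,F_2$, and put $b_i=a_i\circ F_i$ on $\{F_i>0\}$. If $H$ is the product of its margins, it has a finite model with countermonotonic $Z_1,Z_2$ if and only if $I\neq\{1,2\}$. Otherwise it has such a model if and only if every $i\in I$ satisfies one of the following conditions, in which $j$ is the other index:
\begin{enumerate}[(1)]
  \item $\varphi_i(0)=\gamma_i(0)=0$;
  \item there is $t_i\in\RR$ such that $b_i(t_i)b_j(y)\geqslant1$ whenever $b_j(y)>0$.
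\end{enumerate}
\end{theorem}

\begin{proof}
In a finite model $H(x,x)\leqslant W(G_1(x),G_2(x))=0$ for all sufficiently negative $x$. This excludes a product with $I=\{1,2\}$. If $H$ is a product and $1\notin I$, say, take $Z_1=\ell_1$, $A_1=F_1$, and $A_2=G_2=\sqrt{F_2}$.

Now suppose that $H$ is not a product, so that neither $b_i$ vanishes identically. Given a finite model, put $b_i'=1/G_i-1$ on $\{F_i>0\}$. By Proposition \ref{pr:forward} and \eqref{eq:biv},
\begin{equation}\label{eq:b}
  \min\{1,b_1(x)b_2(y)\}=\min\{1,b_1'(x)b_2'(y)\}.
\end{equation}
Let $i\in I$ violate \emph{(2)}. For every $t$ with $b_i(t)>0$ there is then a point $y$ with $0<b_i(t)b_j(y)<1$. By \eqref{eq:b}, $b_i'$ is a positive multiple of $b_i$ on $[t,\infty)$. Letting $t\to-\infty$ we get $b_i'=cb_i$ on $\RR$. As $x\to-\infty$ we have $b_i'(x)\to\infty$ and $F_i(x)b_i'(x)\leqslant A_i(x)\to0$. The same limits hold for $b_i$, which gives \emph{(1)}.

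For the converse start from \eqref{eq:shocks}. The shocks of index $i$ are real-valued if $i\notin I$ or if \emph{(1)} holds. For each remaining $i$ and for $x<t_i$, replace $A_i(x)$ and $G_i(x)$ by
\[
  A_i(t_i)\sqrt{F_i(x)/F_i(t_i)}\quad\mbox{and}\quad G_i(t_i)\sqrt{F_i(x)/F_i(t_i)}.
\]
We obtain distribution functions of real variables whose product is still $F_i$. The new function $b_i'$ equals $b_i$ on $[t_i,\infty)$, and to the left of $t_i$ both are at least $b_i(t_i)>0$. So each $b_j'$ has the same zeros as $b_j$, and each positive value of $b_j'$ is at least some positive value of $b_j$. By \emph{(2)}, at every point where something was changed the two sides of \eqref{eq:b} are both $0$ or both $1$. The countermonotonic model with the new shocks therefore has distribution function $H$.
\end{proof}

\begin{example}\rm
Take the copula of Example \ref{ex:fgm} with $d=2$ and standard normal margins. The hypothesis of \cite[Theorem 6]{KLO}, that $F_1(x_0),F_2(x_0)\in(0,1)$ for some $x_0$, is satisfied. However, $\gamma_i(0)=1/(1+\theta_i)>0$, so there is no finite model by Theorem \ref{thm:finite}. One can also see this directly: $H$ is positive everywhere, whereas real-valued countermonotonic shocks force it to vanish somewhere. In particular, infinite shocks cannot be omitted from Theorem \ref{thm:main}\emph{(c)}.
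\end{example}

\section{Stochastic model for multivariate maxmin and SMM copulas}\label{sec:min}

Let $J\subseteq[d]$. A \emph{$(\Gamma,J)$-model} is defined like a $\Gamma$-model, except that
\[
  U_i=\min\{X_i,Z_i\}\quad\mbox{for }i\in J,
\]
and that the shocks with these indices take values in $(-\infty,\infty]$. For a grounded function $C$, let $C^J$ be obtained by applying the reflection
\[
  C(\dots,u_i,\dots)\longmapsto C(\dots,1,\dots)-C(\dots,1-u_i,\dots)
\]
in each variable $i\in J$.

\begin{theorem}\label{thm:mixed}
The function $C=(C_{\Gamma^J,\varphi})^J$ is a copula if and only if $\Gamma^J$ and the generators satisfy condition (d) of Theorem \ref{thm:main}. In that case $C(F(x))$ is the distribution function of a $(\Gamma,J)$-model for all margins. Conversely, a $(\Gamma,J)$-model has a copula of this form if its margins are continuous or if $d=2$.
\end{theorem}

\begin{proof}
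Let $\widetilde U$ be obtained from $U$ by changing the signs of the components in $J$. Since $-\min\{X_i,Z_i\}=\max\{-X_i,-Z_i\}$, the vector $U$ is a $(\Gamma,J)$-model if and only if $\widetilde U$ is a $\Gamma^J$-model. The map $D\mapsto D^J$ is an involution on grounded functions, and it sends the copula of a uniform vector $V$ to the copula of the vector in which $V_i$ is replaced by $1-V_i$ for $i\in J$. So $D$ is a copula if and only if $D^J$ is. Writing the components as monotone functions of uniform variables, we see that $D$ is a copula of $\widetilde U$ if and only if $D^J$ is a copula of $U$. Now apply Theorem \ref{thm:main} and Proposition \ref{pr:forward} to $\widetilde U$, recalling that \emph{(d)} always holds for $d=2$.
\end{proof}

For $d=2$ we get the maxmin copulas when $\Gamma$ has no edge and $J=\{2\}$, and the SMM copulas when $\Gamma$ has an edge and $J=\{1,2\}$. The results of Section \ref{sec:unique} apply to $\widetilde U$. In particular, Theorem \ref{thm:rmm} also gives the exact condition for real-valued shocks in \cite[Theorem 12]{KLO}.

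Our last example shows that the restriction in the final sentence of Theorem \ref{thm:mixed} is needed. When the margins have atoms, the trees of Theorem \ref{thm:tree} produce models that none of the copulas above describes.

\begin{example}\rm
Let $\eta$ be uniform on $\{1,2,3,4\}$. Let $Z_i$ be the indicator of $\{\eta=i\}$ for $i\leqslant4$, let $Z_5=Z_1+Z_2$, and take all $X_i=0$. Then $U=Z$ is a $\Gamma$-model, where $\Gamma$ consists of the complete graph on $\{1,2,3,4\}$ and the edges $35$ and $45$.

Suppose that $U$ has a copula $(C_{\Delta,\varphi})^J$ for some graph $\Delta$ and some $J$. All covariances of $U$ are nonzero, so \eqref{eq:biv} gives $\Delta=\Gamma^J$ and $\tau_i>0$ for all $i$. By Theorem \ref{thm:main} the graph $\Delta$ is complete multipartite. In such a graph a triple spans an odd number of edges exactly when it meets three parts, and this parity is preserved by switching. The triples $123$, $125$, and $345$ are odd in $\Gamma$, so $1$, $3$, and $5$ lie in three different parts. But the triple $135$ is even, a contradiction.
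\end{example}

\end{document}
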